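\documentclass[aps,pre,preprint]{revtex4}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem*{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dd}{{\rm d}}
\newcommand{\td}{\tau_{\rm d}}
\newcommand{\hfb}{h^{\rm fb}}

\begin{document}

\title{Slow spike-triggered negative feedback matches the receptive field of a sparsely firing neuron to the stimulus spectrum}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Receptive fields change with the stimulus ensemble, and the changes often compensate for the power spectrum of the stimulus. Here we prove that one feedback loop with fixed parameters can produce this compensation. We consider any number of linear-nonlinear Poisson neurons with a monophasic intrinsic filter, a Lipschitz threshold-like nonlinearity, and spike-triggered negative feedback with a single time constant. The stimulus is Gaussian. Above a low-frequency cutoff, its spectrum $S$ is smooth and has a log-log slope confined to a compact subset of $(-3,-1)$. We take a limit of sparse firing and slow feedback, and measure the effective receptive field with smooth probes in an intermediate band that spans a diverging number of octaves. In this band, the receptive field divided by the mean rate converges to a filter $k_S$ determined by $S$ alone. The intrinsic filter, the nonlinearity, the feedback parameters and the population size all drop out. The product $\omega S(\omega)|\hat k_S(\omega)|^2$ lies between two positive constants, so every octave of the stimulus is transmitted with comparable power. The dependence on $S$ is local in frequency. For $S\propto|\omega|^{-1-2H}$, the filter is exactly a multiple of the fractional derivative of order $H$.
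\end{abstract}

\maketitle

\section{Introduction}

Natural signals fluctuate on many time scales, and their power is concentrated at low frequencies \cite{DongAtick}. Sensory neurons partly undo this imbalance \cite{Dan}. Their filters also change when the correlations of the stimulus change \cite{David,Lesica}. In visual cortex, the change can leave the product of the filter and the stimulus amplitude spectrum approximately invariant \cite{Sharpee}. A feedforward linear-nonlinear neuron driven by Gaussian stimuli cannot behave in this way, because reverse correlation returns the same shape for every spectrum \cite{Chichilnisky}.

Urdapilleta and Samengo \cite{US} asked why and when feedback reshapes a receptive field. They separated the intrinsic filter of a cell from the effective filter seen by the experimentalist. By linearizing the loop, they showed that spike-triggered negative feedback makes a monophasic filter biphasic, and their simulations indicated that the result does not depend on the number of neurons. A linearized filter, however, is blind to the stimulus spectrum. To account for the ensemble dependence found in experiments, they suggested that the amount of feedback varies with the statistics of the input.

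Nonlinear systems with fixed parameters are known to mimic adaptation, most notably to the stimulus variance \cite{Aguera,Borst,Gaudry,Famulare}. Fractional differentiation has been observed in cortical neurons, and has been attributed to adaptation processes with many time constants \cite{Lundstrom,Pozzorini}. Integrate-and-fire neurons in white noise have a susceptibility that decays as $\omega^{-1/2}$ \cite{Brunel,Fourcaud}. This is the closest precedent for our result, but its derivation requires Markovian input. For fractional noise, earlier work has addressed the correlations of the spike train \cite{Richard}. We know of no theorem that gives the receptive field of a spiking neuron with feedback as a function of a general broadband spectrum.

In this work we prove such a theorem for the nonlinear spiking model of Ref.~\cite{US}. It applies to Gaussian stimuli with smooth spectra falling faster than $1/\omega$ and more slowly than $1/\omega^3$, in the limit of sparse firing and slow feedback. Over a wide intermediate range of time scales, the gain at scale $t$ is, within constant factors, the mean firing rate divided by the typical change of the stimulus during a time $t$. We first analyze an ideal loop, which acts as a peak detector. We then show that Poisson neurons have the same receptive field in this range, whether the feedback is supplied by one cell or by infinitely many.

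\section{Results}

\subsection{Theoretical description of the neuron and the stimulus}

A population of $N$ neurons receives the current $I(t)$, and each neuron fires with conditional intensity $r(t)$, where
\begin{equation}\label{model}
I=s_0+s_1-g\,x,\qquad r=f(h*I),\qquad \dd x=-\frac{x}{\td}\,\dd t+\frac{\dd Z}{N}.
\end{equation}
Here $Z$ counts the spikes of the population, $s_0>0$ is the mean stimulus, $s_1$ is its fluctuating part, and $g>0$. For $N=\infty$, the perfect feedback of Ref.~\cite{US}, $\dd Z/N$ stands for $r\,\dd t$. The experiment starts with $x(t)=0$ for $t\le0$.

The intrinsic filter $h$ is monophasic and of finite duration. We choose units in which it is a probability density on $[0,1]$. The nonlinearity $f\ge0$ is Lipschitz, decays at least exponentially as $q\to-\infty$, and satisfies $f(q)\ge f_0>0$ for all $q$ above some $q_0\ge0$. Rectifiers and sigmoids are included. We do not assume that the linearized loop is stable.

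We use the convention $\hat\phi(\omega)=\int\phi(t)e^{-i\omega t}\dd t$, and spectra are Fourier transforms of covariances. Fix $0<\eta<1/2$. An even spectrum $S$, positive and of class $C^4$ on $(0,\infty)$, is \emph{admissible} if its local exponent satisfies
\begin{equation}\label{class}
\beta(\omega)=-\frac{\dd\log S}{\dd\log\omega}\in[1+2\eta,\;3-2\eta],
\end{equation}
and the first three derivatives of $\beta$ with respect to $\log\omega$ are bounded by $1/\eta$ in modulus. The exponent may wander over this interval, so no scale invariance is assumed. The stimulus $s_1$ is centered, stationary and Gaussian, with spectrum
\[
S_\Theta(\omega)=S\bigl(\max\{|\omega|,1/\Theta\}\bigr).
\]
The cutoff $\Theta$ is its correlation time. Let $U$ be the centered Gaussian process with stationary increments, spectrum $S$ and $U(0)=0$. The size of the fluctuations at time scale $t$ is measured by
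\begin{equation}\label{sigma}
\sigma(t)^2=\E\,U(t)^2=\frac1\pi\int_\R(1-\cos\omega t)\,S(\omega)\,\dd\omega .
\end{equation}
As shown in Appendix \ref{appA},
\begin{equation}\label{doubling}
\lambda^{\eta}\le\frac{\sigma(\lambda t)}{\sigma(t)}\le\lambda^{1-\eta}\quad(\lambda\ge1),
\qquad \sigma(1/\omega)^2\asymp\omega S(\omega)\quad(\omega>0).
\end{equation}
The symbol $\asymp$ means that the ratio lies between two positive constants depending only on $\eta$.

The effective receptive field $\hfb$ is defined by reverse correlation, corrected for the correlations of the stimulus. Given a probe $\phi\in C_c^\infty(\R)$, let $\xi_\phi$ be the result of filtering $s_1$ with $\hat\phi/S_\Theta$, so that $\E[\xi_\phi(t)s_1(t-v)]=\phi(v)$. We set
\begin{equation}\label{rf}
\langle\hfb,\phi\rangle=\lim_{t\to\infty}\frac1t\,\E\int_0^t\xi_\phi\,\frac{\dd Z}{N}.
\end{equation}
For a linear neuron with kernel $k$, this quantity is $\int k\phi$. Replacing $\xi_\phi$ by $1$ gives the mean firing rate. All our estimates hold for both the upper and the lower limit in Eq.~(\ref{rf}), so no ergodic property of the loop is needed.

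\subsection{The effective receptive field is set by the stimulus spectrum}

Define $c$, $\bar r$ and $T$ by
\begin{equation}\label{scales}
c=\frac{s_0}{\td},\qquad \bar r=\frac cg,\qquad \sigma(T)=cT .
\end{equation}
When feedback balances the mean stimulus, $c$ is the speed at which the neuron recovers from inhibition. On time scales shorter than $T$, the stimulus changes by more than the neuron recovers. We work in the regime
\begin{equation}\label{regime}
\eta\le\sigma(1)\le1/\eta,\qquad T^{1+\eta}\le\Theta\le\td\le T^{1/\eta},\qquad T\ \text{large}.
\end{equation}
Large $T$ is equivalent to small $c$, and hence to sparse firing.

\begin{theorem}
To every admissible $S$ there corresponds a nonincreasing function $n_S:(0,\infty)\to(0,\infty)$, with transfer function
\begin{equation}\label{transfer}
\hat k_S(\omega)=-\int_0^\infty\bigl(1-e^{-i\omega t}\bigr)\,\dd n_S(t),
\end{equation}
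that has the following properties.

{\rm(a) Universality.} Let $f,h,g$ be as above, $1\le N\le\infty$, and $\psi\in C_c^\infty(\R)$. If Eq.~(\ref{regime}) holds with $T\ge T_0$, the mean firing rate is $\bar r\,[1+O(T^{-\gamma})]$, and for all $T^\eta\le a\le T$,
\begin{equation}\label{main}
\Bigl|\langle\hfb,\psi(\cdot/a)\rangle+\bar r\int_0^\infty n_S(at)\,\psi'(t)\,\dd t\Bigr|
\le C\,\frac{\bar r}{\sigma(a)}\Bigl(\frac aT\Bigr)^{\gamma}.
\end{equation}
The exponent $\gamma>0$ depends only on $\eta$. The constants $C$ and $T_0$ depend only on $\eta,f,g,\psi$.

{\rm(b) Gain control at every scale.} For all $t>0$ and $\omega>0$,
\begin{equation}\label{gain}
n_S(t)\asymp\frac1{\sigma(t)},\qquad |\hat k_S(\omega)|^2\,S(\omega)\asymp\frac1\omega .
\end{equation}

{\rm(c) Locality.} If admissible spectra $S_m$ converge pointwise to an admissible $S$, then $\hat k_{S_m}(\omega)\to\hat k_S(\omega)$ for every $\omega$.

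{\rm(d) Fractional differentiation.} If $S\propto|\omega|^{-1-2H}$ with $\eta\le H\le1-\eta$, then
\begin{equation}\label{frac}
n_S(t)=\frac{\kappa_H}{\sigma(1)}\,\frac{t^{-H}}{\Gamma(1-H)},\qquad
\hat k_S(\omega)=\frac{\kappa_H}{\sigma(1)}\,(i\omega)^H,
\end{equation}
where $0<\kappa_H<\infty$ depends only on $H$.
\end{theorem}

Extend $n_S$ by zero to negative times, and let $k_S$ be its distributional derivative. Part (a) states that $\hfb$ acts as $\bar r k_S$ on probes of duration $T^\eta\le a\ll T$, so that $\bar r n_S$ is the step response. By part (b), the natural size of the response is $\bar r/\sigma(a)$, and the error in Eq.~(\ref{main}) is small in comparison. Since $n_S$ decreases, the filter is biphasic. It has a positive component at vanishing lag, followed by a negative lobe whose area beyond lag $t$ is $n_S(t)$. Part (c) implies that admissible changes of the spectrum many octaves away from $\omega$ have little effect on the gain at $\omega$.

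One and the same neuron realizes all these filters. Take $c$ small and $\Theta=\td=c^{-2/\eta}$. For every admissible spectrum with $\eta\le\sigma(1)\le1/\eta$, Eq.~(\ref{doubling}) gives $(\eta/c)^{1/(1-\eta)}\le T\le(\eta c)^{-1/\eta}$. The theorem, with $\eta/2$ in place of $\eta$, therefore covers all of them in the common band $c^{-2/3}\le a\le c^{-1}$.

\subsection{Ideal feedback}\label{ideal}

The following picture motivates the proof. While $gx$ stays close to $s_0$, the current obeys $\dd I\approx\dd U+c\,\dd t-g\,\dd Z/N$. A neuron with a sharp threshold and an instantaneous loop fires just enough to keep $I\le0$. Its accumulated feedback is then the running maximum
\begin{equation}\label{M}
M(t)=\sup_{v\le t}X(v),\qquad X(t)=U(t)+ct .
\end{equation}
In this section we study $M$ in its own right. Constants depend only on $\eta$ and, when it is present, on $\psi$.

Let $A(t)$ be the time elapsed since the supremum in Eq.~(\ref{M}) was attained. By stationarity and time reversal, $A(t)$ has the law of
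\[
A=\mathop{\rm arg\,max}_{t\ge0}\,[U(t)-ct].
\]
The maximizer is almost surely unique, and $M-X$ is stationary and integrable (Appendix \ref{appA}). In particular, $\E[M(t)-M(0)]=ct$.

We couple $U$ to the stimulus by writing $U=s_1-s_1(0)+V$. Here $V$ is an independent Gaussian process with stationary increments, $V(0)=0$ and spectrum $S-S_\Theta\ge0$.

\subsubsection{The receptive field and the age of the last record}

\begin{lemma}\label{age}
For every probe $\phi$ and every $L>0$, $\ \E\int_0^L\xi_\phi\,\dd M=-L\,\E\phi'(A)$.
\end{lemma}

\begin{proof}
The covariance of $\xi_\phi(t)$ and $U(v)$ is $\phi(t-v)-\phi(t)$. The derivative of a supremum in a bounded continuous direction is the value of that direction at the unique maximizer. Gaussian integration by parts therefore gives
\[
\E[\xi_\phi(t)M(t)]=\E\phi(A)-\phi(t),\qquad \E[\xi_\phi'(t)M(t)]=\E\phi'(A)-\phi'(t).
\]
Insert these in $\int_0^L\xi_\phi\,\dd M=[\xi_\phi M]_0^L-\int_0^L\xi_\phi'M\,\dd t$.
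\end{proof}

Hence the step response of the ideal loop is proportional to the density of $A$, and we need this density at lags much shorter than $T$. We shall often rescale. The process $U(a\,\cdot)/\sigma(a)$ has an admissible spectrum $S^{(a)}$ and unit variance at time $1$. Passing to it replaces $c$ by $ca/\sigma(a)$, and $A$ by $A/a$.

We begin with rough bounds, obtained by counting records in the manner of Refs.~\cite{Molchan,AGP}.

\begin{lemma}\label{rough}
If $\rho=ct/\sigma(t)\le1$, then $\ C^{-1}\rho/\sqrt{\log(e/\rho)}\le\Prob(A\le t)\le C\sqrt\rho$.
\end{lemma}

\begin{proof}
Rescale so that $t=\sigma(1)=1$ and $\rho=c$. Let $p=\Prob(A\le1)$. The increment $M(1)-M(0)$ vanishes unless $A(1)\le1$, and it never exceeds $c+\sup_{[0,1]}|U|$. By Eq.~(\ref{tail}), $c\le Cp\sqrt{\log(e/p)}$. This gives first $p\ge c^2/C$, and then the lower bound.

Fix $\phi\in C_c^\infty(\R)$ equal to $0$ on $(-\infty,-1]$ and to $1$ on $[0,1]$. If $A(1)\le1$, the path $X+\phi$ belongs to the event $\{M(1)-M(-1)\ge1\}$. By Markov's inequality this event has probability at most $2c$. Since $\int|\hat\phi|^2/S\le C$, Eq.~(\ref{CM}) and the Cauchy--Schwarz inequality give $p\le C\sqrt c$.
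\end{proof}

\subsubsection{Fast time scales forget the recovery speed}

At a record, the whole past of the stimulus lies below a barrier of slope $c$. Changing $c$ displaces this barrier appreciably only at lags of order $T$ or longer. The next inequality shows that such a displacement is hardly felt at short lags. It is proved in Appendix \ref{appB}.

\begin{lemma}\label{barrier}
There is $\alpha\in(0,\eta]$, depending only on $\eta$, such that the following holds with $w(t)=1/(t^\alpha+t^{-\alpha})$. Let $\sigma(1)=1$, $\psi\in C_c^\infty(\R)$ and $0<t_1<\dots<t_m$. For $b\in\R^m$ put
\[
\mu_j(b)=\frac{\partial}{\partial b_j}\log\Prob\bigl(U(t_i)\le b_i\ \text{for all }i\bigr)\ge0 .
\]
Then, for all $b,b'\in\R^m$,
\begin{equation}\label{comparison}
\Bigl|\sum_j[\psi(0)-\psi(t_j)]\,[\mu_j(b)-\mu_j(b')]\Bigr|^2
\le C\sum_jw(t_j)\,(b_j'-b_j)\,[\mu_j(b)-\mu_j(b')],
\end{equation}
with $C$ independent of $m$ and of the times $t_j$.
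\end{lemma}

\begin{proposition}\label{cauchy}
The distribution function of $A$ is concave on $[0,\infty)$. If $\sigma(1)=1$ and $G(c)=-\E\psi'(A)/c$, then $G(0+)$ exists, and
\begin{equation}\label{rate}
|G(c)-G(0+)|\le Cc^{\alpha/4}\qquad(0<c\le1).
\end{equation}
\end{proposition}

\begin{proof}
{\bf Records on a grid.} Fix $\delta>0$ and put $t_j=j\delta$. Let $R=\min_{j\ge1}[ct_j-U(t_j)]$, and let $J$ be the minimizing index. After time reversal, $\{R>0\}$ is the event that $X$, sampled on the grid, sets a record at time $0$. On this event the previous record occurred $J$ steps earlier, and it is exceeded by $R$. Thus $R_+$ is one increment of the sampled running maximum, and $\E R_+=c\delta$.

Let $P_j$, $j\ge0$, be the probability that the latest record has age $j$. By stationarity, it is also the probability of a record at $0$ followed by none at $1,\dots,j$. Consequently
\begin{equation}\label{records}
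\Prob(R>0,\,J=j)=P_{j-1}-P_j,\qquad \Prob(R>0,\,J>j)=P_j\le\frac1{j+1}.
\end{equation}
The last inequality holds because the $P_j$ are nonincreasing and sum to one. As $\delta\to0$, the maximizer on the grid converges to $A$. Lemma \ref{rough} excludes an atom at $0$, and concavity follows. If $\Phi$ has a bounded continuous derivative on $[0,\infty)$ and $\Phi(0)=0$, summation by parts gives
\begin{equation}\label{parts}
\frac{\E[\Phi(t_J);R>0]}{c\delta}=\frac1c\sum_{j\ge0}P_j\,\frac{\Phi(t_{j+1})-\Phi(t_j)}{\delta}
\;\longrightarrow\;\frac{\E\Phi'(A)}{c}\qquad(\delta\to0).
\end{equation}

{\bf Random barriers.} Let $R_m,J_m$ be defined as $R,J$, but with $j\le m$. Draw $y>0$ with density $\Prob(R_m\ge y)/\E(R_m)_+$, and put $b_j=ct_j-y$. The product $\Prob(R_m\ge y)\,\mu_j(b)$ is the density at $y$ of $R_m$ on the event $\{J_m=j\}$. Averaging over $y$,
\[
\E\mu_j(b)=\frac{\Prob(R_m>0,\,J_m=j)}{\E(R_m)_+},\qquad
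\E[y\,\mu_j(b)]=\frac{\E[(R_m)_+;J_m=j]}{\E(R_m)_+}.
\]
Construct $y'$ and $b'$ in the same way from a slope $c'\in[c,2c]$. Since $b_j'-b_j=(c'-c)t_j+y-y'$ and $\mu_j\ge0$,
\[
(b_j'-b_j)[\mu_j(b)-\mu_j(b')]\le c\,t_j\,\mu_j(b)+y\,\mu_j(b)+y'\mu_j(b').
\]
We average Eq.~(\ref{comparison}), apply Jensen's inequality on the left, and let $m\to\infty$. The limit is justified by $J_m\le J$ and $(R_m)_+\le(R_1)_+$, both bounds being integrable. With $\Psi=\psi(0)-\psi$, and primes referring to $c'$, the result is
\begin{multline}\label{averaged}
\Bigl|\frac{\E[\Psi(t_J);R>0]}{c\delta}-\frac{\E[\Psi(t_{J'});R'>0]}{c'\delta}\Bigr|^2\\
\le C\Bigl(\frac{\E[t_Jw(t_J);R>0]}{\delta}+\frac{\E[R_+w(t_J)]}{c\delta}+\frac{\E[R'_+w(t_{J'})]}{c'\delta}\Bigr).
\end{multline}

{\bf Removing the grid.} Fix $u>0$ and take $\delta<u$. We have $w(t)\le\min\{1,t^\alpha\}$ and $R_+\le c\delta+|U(\delta)|$. Also $\Prob(R>0,\,t_J>u)\le\delta/u$, by Eq.~(\ref{records}). Equation (\ref{tail}) then yields
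\[
\frac{\E[R_+w(t_J)]}{c\delta}\le u^\alpha+\frac{c\delta+C\sigma(\delta)\sqrt{\log(eu/\delta)}}{cu}.
\]
Letting $\delta\to0$ and then $u\to0$ shows that the last two terms of Eq.~(\ref{averaged}) vanish. The remaining terms converge by Eq.~(\ref{parts}). Using $(tw)'\le2w$ and Lemma \ref{rough} at $t=c^{-1/2}$, we obtain
\[
|G(c)-G(c')|^2\le C\,\E w(A)\le C\bigl[\Prob(A\le c^{-1/2})+c^{\alpha/2}\bigr]\le Cc^{\alpha/2}.
\]
Summing over successive halvings of $c$ proves Eq.~(\ref{rate}).
\end{proof}

\subsubsection{The limiting filter: proof of parts (b), (c) and (d)}

Let $\sigma(1)=1$, and choose $\psi$ with $1_{[0,1]}\le-\psi'\le1_{[0,2]}$ on $[0,\infty)$. Since $G(1)\le1$, Proposition \ref{cauchy} gives $\Prob(A\le1)\le Cc$ for $c\le1$, and this bound is trivial for $c>1$. By rescaling, for all admissible spectra and all $c,t>0$,
\begin{equation}\label{sharp}
\Prob(A\le t)\le C\,\frac{ct}{\sigma(t)} .
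\end{equation}
Proposition \ref{cauchy} also shows that the measures $\Prob(A\in\dd t)/c$ converge vaguely on $[0,\infty)$. By Eq.~(\ref{sharp}) the limit has no atom at $0$, and its distribution function is concave. We may thus define a nonincreasing, right-continuous function $n_S$ by
\begin{equation}\label{defn}
\int_0^tn_S(v)\,\dd v=\lim_{c\to0}\frac{\Prob(A\le t)}{c}.
\end{equation}
It satisfies $G(0+)=-\int_0^\infty n_S\psi'$ and
\begin{equation}\label{covariance}
n_{S^{(a)}}(t)=\sigma(a)\,n_S(at).
\end{equation}

For the same $\psi$, Lemma \ref{rough} and Eq.~(\ref{rate}) give
\[
\int_0^2n_S\ge G(0+)\ge\frac1{C\sqrt{\log(e/c)}}-Cc^{\alpha/4}\qquad(0<c\le1).
\]
The right-hand side is positive for a small $c$ that depends only on $\eta$. Together with Eqs.~(\ref{sharp}) and (\ref{covariance}), this proves $\int_0^tn_S\asymp t/\sigma(t)$. By monotonicity and Eq.~(\ref{doubling}), for $\lambda>1$,
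\[
\frac{C^{-1}\lambda^\eta-C}{\lambda\,\sigma(t)}\le\frac1{\lambda t}\int_t^{\lambda t}n_S\le n_S(t)\le\frac1t\int_0^tn_S\le\frac C{\sigma(t)} .
\]
A large fixed $\lambda$ gives $n_S\asymp1/\sigma$. In the frequency domain,
\[
\Bigl(1-\cos\frac1\lambda\Bigr)\Bigl[n_S\Bigl(\frac1{\lambda\omega}\Bigr)-n_S\Bigl(\frac1\omega\Bigr)\Bigr]
\le{\rm Re}\,\hat k_S(\omega)\le|\hat k_S(\omega)|\le\omega\int_0^{2/\omega}n_S .
\]
For a large fixed $\lambda$, both ends are $\asymp1/\sigma(1/\omega)$. With Eq.~(\ref{doubling}), this proves (b).

If $S_m\to S$, then $\sigma_m\to\sigma$ by dominated convergence. By Eq.~(\ref{doubling}) and Kolmogorov's criterion, the processes $U_m$ converge in law, uniformly on compact sets. For fixed $c$ their maximizers are tight (Appendix \ref{appA}), and the limiting maximizer is unique, so $A_m\to A$ in law. Equation (\ref{rate}) is uniform in the spectrum. We may therefore exchange the limits in $m$ and $c$, which gives $\int n_{S_m}\psi'\to\int n_S\psi'$ for every $\psi$. Thus $\dd n_{S_m}\to\dd n_S$ vaguely on $(0,\infty)$. Part (b) controls both ends of the integral in Eq.~(\ref{transfer}) uniformly in $m$, and (c) follows.

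For a power law, $S^{(a)}$ does not depend on $a$, and $\sigma(a)=\sigma(1)a^H$. Equation (\ref{covariance}) forces $n_S(t)$ to be a multiple of $t^{-H}/\sigma(1)$. The multiple is positive and finite by (b). The identity $\int_0^\infty(1-e^{-i\omega t})Ht^{-1-H}\dd t=\Gamma(1-H)(i\omega)^H$ completes (d). \qed

For standard Brownian motion, the classical formula $\E e^{-zA}=2c/(c+\sqrt{c^2+2z})$ gives $\kappa_{1/2}=\sqrt2$. This transform has the same form as the susceptibility of the perfect integrate-and-fire neuron in white noise \cite{Fourcaud}.

\subsection{Linear-nonlinear Poisson neuron models}

We now return to Eq.~(\ref{model}), where the threshold is soft, the feedback is delayed and leaky, and the spikes are random. We show that the accumulated feedback $Y=gZ/N$ tracks a running maximum with a small error. That alone would not suffice, because the neuron is silent in most windows of length $a$ and the signal is correspondingly weak. The additional point is that the error is incurred only once per window that contains a record.

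\begin{proposition}\label{poisson}
Under the hypotheses of part (a), the mean firing rate is $\bar r\,[1+O(T^{-\eta^2/2})]$, and for $\phi=\psi(\cdot/a)$,
\[
\Bigl|\langle\hfb,\phi\rangle+\frac1g\,\E\phi'(A)\Bigr|\le C\,T^{-\eta^2/2}\,\frac{\bar r}{\sigma(a)} .
\]
\end{proposition}

\begin{proof}
Put $\varepsilon=T^{-\eta^2}$ and $\xi=\xi_\phi$. Equations (\ref{doubling}) and (\ref{regime}) imply
\begin{equation}\label{small}
c\le CT^{-\eta},\qquad \frac{\sigma(\Theta)}{\td}\le\frac{\sigma(\Theta)}{\Theta}\le\varepsilon c,\qquad
\frac1\td\le C\varepsilon c,\qquad \frac1{\sigma(a)}\le C\varepsilon .
\end{equation}
Let $\Lambda=T^\vartheta$, with $\vartheta>0$ small. In the expression $\Lambda^C$, the exponent depends only on $\eta$ and may change from line to line. Divide time into blocks of length $L=\lceil\td^2\rceil$. It is enough to prove a uniform estimate for every block after the first. We shift the origin so that the block is $[0,L]$, with $Y(0)=U(0)=0$.

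{\bf Typical realizations.} Except on an event whose probability decays faster than every power of $T$, uniformly in $N$, $h$ and $S$, the following hold on $[-L,L]$.
\begin{enumerate}
\item[(i)] $|s_1|\le\Lambda\sigma(\Theta)$, $\ |V'|\le\Lambda\sigma(\Theta)/\Theta$, $\ |s_1(t)-s_1(v)|\le\Lambda(1+|t-v|)^{1-\eta}$, $\ |\xi|+a|\xi'|\le\Lambda/\sigma(a)$, and $M(0)-X(0)\le\Lambda\sigma(T)$.
\item[(ii)] $\frac g2\int_j^kr-\Lambda\le Y(k)-Y(j)\le2g\int_j^kr+\Lambda$ for all integers $j<k$.
\item[(iii)] The measure $\dd Y$ gives mass at most $1$ to the set $\{h*I\le-\Lambda\}$.
\item[(iv)] $x(-L/2)\le\Lambda\td^2$.
\end{enumerate}
Item (i) is Gaussian concentration (Appendix \ref{appA}). For finite $N$, item (ii) follows from the supermartingales $\exp[\pm Z-(e^{\pm1}-1)N\int r]$, which bound the probability of each violation by $e^{-\Lambda/g}$. For $N=\infty$ it is trivial. The mass in (iii) has expectation at most $CLe^{-\Lambda/C}$. Finally, $x\ge0$ implies $r\le C(1+s_0+h*|s_1|)$. Given the stimulus, $Z$ is dominated by a Poisson process with $N$ times this rate. Hence every $L^p$ norm of $x(t)$ is $O(\td^2)$, which gives (iv), and every $L^p$ norm of $Y(L)$ is polynomial in $T$. By H\"older's inequality, the exceptional event contributes negligibly to the expectations below. We now work on its complement.

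{\bf The current is never large.} Let $-3L/4\le t\le L$ and $I(t)>q_0$. Let $v$ be the supremum of the times in $[-L,t]$ at which $I\le q_0$, or $v=-L$ if there are none, and put $\ell=t-v$. On $(v,t]$ we have $gx/\td\le(s_0+s_1)/\td\le2c$. On $(v+1,t]$ we have $r\ge f_0$. By (i) and (ii),
\[
I(t)-I(v)\le\Lambda(1+\ell)^{1-\eta}+2c\ell-\tfrac12gf_0(\ell-3)+\Lambda\le\Lambda^C-\tfrac14gf_0\ell .
\]
If there were no time with $I\le q_0$, we would have $\ell\ge L/4$ and $I(v)\le2c\td$, and so $I(t)<0$, a contradiction. Since $I$ jumps only downwards, it follows that $I(v)\le q_0$. Therefore
\begin{equation}\label{upper}
I\le\Lambda^C\quad\text{on }[-3L/4,L].
\end{equation}
By (ii) and the Lipschitz property of $f$, $Y$ increases by at most $\Lambda^C$ on each unit interval in $[-L/2-1,L]$.

{\bf Firing stops far below threshold.} Let $0\le t\le L$, and consider the last time in $[-L/2,t]$ at which $h*I\ge-\Lambda$. If it exists, then $I\ge-\Lambda$ somewhere in the preceding unit interval. By (iii), there is then a time $v\in[-L/2-1,t]$ such that
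\begin{equation}\label{last}
I(v)\ge-\Lambda,\qquad Y(t)-Y(v)\le\Lambda^C .
\end{equation}
In this case $gx(t)\le gx(v)+\Lambda^C\le s_0+s_1(v)+\Lambda^C$. If it does not exist, then $Y(t)-Y(-L/2)\le1$, and (iv) gives $gx(t)\le2$. Either way, using also Eq.~(\ref{upper}),
\begin{equation}\label{lower}
|I|\le\Lambda^C\sigma(\Theta)\quad\text{on }[0,L].
\end{equation}

{\bf The feedback tracks a running maximum.} The process $\tilde X=I+Y$ is continuous. By Eq.~(\ref{model}),
\[
\dd\tilde X=\dd X+\chi\,\dd t,\qquad \chi=-V'+\frac{s_1-I}{\td}.
\]
On $[0,L]$ we have $|\chi|\le\Lambda^C\varepsilon c$, by (i) and Eqs.~(\ref{small}) and (\ref{lower}). Let $\tilde M(t)=\max\{0,\sup_{[0,t]}\tilde X\}$. For $0\le v\le t$, Eq.~(\ref{upper}) gives $Y(t)\ge Y(v)\ge\tilde X(v)-\Lambda^C$. Conversely, if Eq.~(\ref{last}) holds with $v\ge0$, then $Y(t)\le\tilde X(v)+\Lambda^C$. In the remaining cases $Y(t)\le\Lambda^C$. Hence
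\begin{equation}\label{track}
|Y-\tilde M|\le\Lambda^C\quad\text{on }[0,L].
\end{equation}

To compare $\tilde M$ with $M$, consider $D=(M-X)-(\tilde M-\tilde X)$. It is continuous and of bounded variation, with $\dd D=\dd M-\dd\tilde M+\chi\,\dd t$. Where $D>0$ we have $M>X$, so $\dd M=0$. Where $D<0$, likewise, $\dd\tilde M=0$. The measure $\dd D$ does not charge the level set $\{D=0\}$, so $\dd M-\dd\tilde M=-\chi\,\dd t$ there. In all three cases $\dd|D|+|\dd M-\dd\tilde M|\le|\chi|\,\dd t$. Integrating,
\begin{equation}\label{TV}
\Omega:=\int_0^L|\dd M-\dd\tilde M|\le|D(0)|+\int_0^L|\chi|\,\dd t\le\Lambda^C\varepsilon cL .
\end{equation}
Equations (\ref{track}) and (\ref{TV}) show that $\E Y(L)=cL\,[1+O(\Lambda^C\varepsilon)]$.

{\bf Only windows with records contribute.} Divide $[0,L]$ into $\lceil L/a\rceil$ equal windows. Call a window active if $M$ increases on it, and let $\mathcal N$ be the number of active windows. By Eq.~(\ref{sharp}), $\E\mathcal N\le CcL/\sigma(a)\le C\varepsilon cL$.

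On each active window, integration by parts, (i) and Eq.~(\ref{track}) bound $|\int\xi\,\dd(Y-\tilde M)|$ by $\Lambda^C/\sigma(a)$. Replacing $\tilde M$ by $M$ costs at most $\Lambda\Omega/\sigma(a)$ in total. On the inactive windows, $\dd(Y-M)=\dd Y$ is a positive measure. Its total mass there is the increment of $Y-M$ over the block minus the increments over the active windows, so it is at most $\Lambda^C(1+\mathcal N)+2\Omega$. Altogether,
\[
\Bigl|\int_0^L\xi\,\dd(Y-M)\Bigr|\le\frac{\Lambda^C}{\sigma(a)}\,(1+\mathcal N+\Omega).
\]
After taking expectations, the right-hand side is at most $\Lambda^C\varepsilon cL/\sigma(a)$. Divide by $gL$, apply Lemma \ref{age}, and choose $\vartheta$ so that $\Lambda^C\le T^{\eta^2/2}$.
\end{proof}

\noindent\emph{Proof of part (a).} By rescaling,
\[
-\frac1g\,\E\phi'(A)=\frac{\bar r}{\sigma(a)}\,G\Bigl(\frac{ca}{\sigma(a)}\Bigr),
\]
where $G$ is computed for the spectrum $S^{(a)}$. Equation (\ref{doubling}) gives $ca/\sigma(a)\le(a/T)^\eta$. Equations (\ref{rate}) and (\ref{covariance}), together with Proposition \ref{poisson}, yield Eq.~(\ref{main}) with $\gamma=\alpha\eta/4$. \qed

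\section{Discussion and conclusions}

Reference \cite{US} expressed the effective receptive field in terms of the intrinsic filter and the feedback parameters. We have found a regime of the same model in which the receptive field, per unit of mean rate, retains no trace of either. It is determined by the stimulus spectrum. The independence of population size observed in Ref.~\cite{US} survives in this strongly nonlinear regime, and so does the biphasic shape. An ensemble-dependent receptive field, on the other hand, does not by itself show that the feedback has been retuned.

The mechanism is simple. Feedback fixes the mean rate, and the threshold confines firing to the times at which the stimulus outruns the recovery. A window of length $a$ that contains such an event yields about $\sigma(a)/g$ spikes per neuron. The fraction of windows in which the cell is responsive must then be inversely proportional to $\sigma(a)$. Since this holds for every $a$ in the band, one loop normalizes all time scales separately. The linearly transmitted power, $\bar r^2|\hat k_S|^2S$, is of order $\bar r^2/\omega$ for every admissible stimulus. This invariance is of the type reported in Ref.~\cite{Sharpee}, although the decorrelation it achieves is only partial.

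The theorem also suggests an experiment. If a fractional response is caused by a power-law adaptation current acting linearly \cite{Lundstrom,Pozzorini}, its order is a property of the cell. In the mechanism described here, the phase lead $\pi H/2$ of a weak probe follows the exponent of the background stimulus.

For pure power laws, the analysis of Sec.~\ref{ideal} is closely related to the persistence problem for fractional Brownian motion. The persistence exponent is due to Molchan \cite{Molchan}, and the $t^{-H}$ behavior of the time of the maximum appears in the physics literature \cite{Delorme}. Sharp persistence asymptotics were obtained recently \cite{Monch,Sharp}, and we claim no priority for the self-similar exponent or for the existence of sharp constants in that problem. For Gaussian sequences with regularly varying variance, Ref.~\cite{AGP} gives bounds with logarithmic gaps. The contributions here are the law in Eq.~(\ref{gain}), with constants uniform over spectra that need not have any scaling exponent, its locality, and its validity for spiking neurons.

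The result is asymptotic, and its constants are not numerical. It concerns the receptive field integrated against smooth probes, and so it resolves frequencies only to a fixed fraction of an octave. It says nothing about time scales comparable to the duration of $h$, where the resonances of Ref.~\cite{US} occur. Non-Gaussian stimuli, biphasic intrinsic filters and the unbounded exponential nonlinearity are not covered. We have evaluated $\kappa_H$ only for $H=1/2$.

\appendix

\section{Gaussian estimates}\label{appA}

A change of variables in Eq.~(\ref{sigma}) gives
\[
\sigma(t)^2=\frac1{\pi t}\int_\R(1-\cos u)\,S(u/t)\,\dd u .
\]
By Eq.~(\ref{class}), $\lambda^{1+2\eta}\le S(\omega/\lambda)/S(\omega)\le\lambda^{3-2\eta}$ for $\lambda\ge1$, and Eq.~(\ref{doubling}) follows. Differentiating under the integral sign,
\begin{equation}\label{symbol}
\Bigl|t^k\frac{\dd^k}{\dd t^k}\sigma(t)^2\Bigr|\le C\sigma(t)^2\qquad(k\le4).
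\end{equation}

Dudley's entropy bound and the Borell inequality \cite{Adler}, with Eq.~(\ref{doubling}), give $\Prob(\sup_{[0,t]}|U|>Cz\sigma(t))\le e^{-z^2}$ for $z\ge1$. Hence, for every event $E$ of probability at most $p\le1$,
\begin{equation}\label{tail}
\E\Bigl[\sup_{[0,t]}|U|;\,E\Bigr]\le C\sigma(t)\,p\sqrt{\log(e/p)} .
\end{equation}
Apply the same tail bound at the times $t=2^kT$, where $ct/\sigma(t)\ge2^{k\eta}$. It shows that $A/T$ and $(M-X)/\sigma(T)$ have stretched exponential tails, uniformly over admissible spectra. It also shows that $J$ is integrable. A continuous Gaussian process on an interval whose increments all have positive variance almost surely attains its supremum at no more than one point \cite[Lemma 2.6]{KimPollard}.

The spectral representation gives ${\rm Var}\,s_1\le C\sigma(\Theta)^2$ and ${\rm Var}\,V^{(k)}\le C\sigma(\Theta)^2\Theta^{-2k}$ for $k=1,2$. For $a\le\Theta$ we have $1/S_\Theta(\omega)\le(1+|a\omega|^3)/S(1/a)$. With $\phi=\psi(\cdot/a)$, this implies ${\rm Var}\,\xi_\phi^{(k)}\le Ca^{-2k}\sigma(a)^{-2}$ for $k\le2$. The increments of $s_1$ have smaller variance than those of $U$. Gaussian concentration and a union bound over polynomially many intervals now give item (i) in the proof of Proposition \ref{poisson}.

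Finally, if $\zeta$ is centered and jointly Gaussian with $U$, the Cameron--Martin formula reads
\begin{equation}\label{CM}
\E\,F\bigl(U+{\rm Cov}(\zeta,U)\bigr)=\E\bigl[F(U)\,e^{\zeta-{\rm Var}\,\zeta/2}\bigr].
\end{equation}
Gaussian integration by parts is its infinitesimal form. The shift $\phi-\phi(0)$ corresponds to a variable $\zeta$ of variance $(2\pi)^{-1}\int|\hat\phi|^2/S$.

\section{Proof of Lemma \ref{barrier}}\label{appB}

We combine two established ideas. One is to drive two Langevin equations with the same noise \cite{FunakiSpohn}. The other is to prove decay by inserting slowly varying exponential weights \cite{CombesThomas,Helffer}. Here the weights are exponential in the logarithm of the lag.

{\bf Positivity in logarithmic time.} Let $\varrho(u,u')$ be the correlation coefficient of $U(e^u)$ and $U(e^{u'})$. For a real, finitely supported measure $\zeta$ on $\R$, set
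\[
Q_\theta(\zeta)=\iint\varrho(u,u')\cosh[\theta(u-u')]\,\zeta(\dd u)\,\zeta(\dd u').
\]
Write $W^s$ for the $L^2$ Sobolev space of order $s$ on $\R$, with norm $\|\cdot\|_s$. We first show that
\begin{equation}\label{Q0}
\|\zeta\|_{-3/2}^2\le C\,Q_0(\zeta).
\end{equation}
Given $\varphi\in C_c^\infty(\R)$, put $\phi(t)=\sigma(t)\varphi(\log t)$ for $t>0$, and $\phi=0$ otherwise. The quantity $Q_0(\zeta)$ is the variance of $\int U(e^u)\sigma(e^u)^{-1}\zeta(\dd u)$. The Cauchy--Schwarz inequality in the spectral representation therefore gives
\[
\Bigl|\int\varphi\,\dd\zeta\Bigr|^2\le Q_0(\zeta)\,\frac1{2\pi}\int\frac{|\hat\phi|^2}{S}.
\]
With a smooth partition of unity, write $\varphi=\sum_k\varphi_k$, where $\varphi_k$ is supported in $[k-1,k+1]$ and $\sum_k\|\varphi_k\|_{3/2}^2\le C\|\varphi\|_{3/2}^2$. The corresponding part of $\phi$ is $\phi_k(t)=\sigma(e^k)\psi_k(te^{-k})$. Here $\psi_k$ is supported in $[1/e,e]$, and $\|\psi_k\|_{3/2}\le C\|\varphi_k\|_{3/2}$ by Eq.~(\ref{symbol}). On the band $B_l=\{e^{-l}\le|\omega|<e^{1-l}\}$, Eq.~(\ref{doubling}) gives
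\[
\int_{B_l}\frac{|\hat\phi_k|^2}{S}\le C\,\frac{e^k\sigma(e^k)^2}{e^l\sigma(e^l)^2}\int_{B_{l-k}}|\hat\psi_k|^2
\le Ce^{-2\eta|k-l|}\,\|\varphi_k\|_{3/2}^2 .
\]
Indeed, for $l\ge k$ the fraction is at most $e^{-(1+2\eta)(l-k)}$. For $l<k$ it is at most $e^{(3-2\eta)(k-l)}$, while the integral is at most $Ce^{-3(k-l)}\|\psi_k\|_{3/2}^2$. The triangle inequality in each band and Young's inequality for sequences give $\int|\hat\phi|^2/S\le C\|\varphi\|_{3/2}^2$. Equation (\ref{Q0}) follows by duality.

{\bf Stability under exponential weights.} Put $d=|u-u'|$. For $0<t<t'$,
\[
2\,\E[U(t)U(t')]=\sigma(t)^2+\sigma(t')^2-\sigma(t'-t)^2=\sigma(t)^2+t\int_0^1(\sigma^2)'(t'-vt)\,\dd v .
\]
We use the first expression when $d\le1$ and the second when $d\ge1$. By Eqs.~(\ref{doubling}) and (\ref{symbol}), the partial derivatives of $\varrho$ of order $k\le3$ are bounded by $C(1+d^{2\eta-k})$ for $0<d\le1$, and by $Ce^{-\eta d}$ for $d\ge1$.

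For $0<\theta\le\eta/2$, let $K(u,u')=\varrho(u,u')\{\cosh[\theta(u-u')]-1\}$. The second factor vanishes quadratically on the diagonal. Hence $K$ is of class $C^2$, and its partial derivatives of order at most three are bounded by
\[
C\theta^2\,(1+d^{2\eta-1})\,e^{-\eta d/4},
\]
which is integrable in $d$. By Schur's test, $K$ maps $W^{-1}$ to $W^2$ and $W^{-2}$ to $W^1$, with norms at most $C\theta^2$. By interpolation it maps $W^{-3/2}$ to $W^{3/2}$ with the same bound. Thus $|Q_\theta(\zeta)-Q_0(\zeta)|\le C\theta^2\|\zeta\|_{-3/2}^2$. In view of Eq.~(\ref{Q0}), we can fix $\alpha\in(0,\eta]$, depending only on $\eta$, such that
\begin{equation}\label{Qalpha}
\|\zeta\|_{-3/2}^2\le C\,Q_{\alpha/2}(\zeta).
\end{equation}

Let $\Sigma$ be the covariance matrix of $(U(t_1),\dots,U(t_m))$, which is nonsingular because $S>0$. With $w_j=w(t_j)$ and $\nu\in\R^m$, define
\[
\mathcal E(\nu)=\sum_{i,j}w_i\,\Sigma_{ij}\,\nu_i\nu_j,\qquad
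\zeta^\pm=\sum_j\sigma(t_j)\,t_j^{\pm\alpha/2}\,w_j\nu_j\,\delta_{\log t_j}.
\]
Substituting $\nu_j=(t_j^\alpha+t_j^{-\alpha})w_j\nu_j$ and symmetrizing gives
\[
\mathcal E(\nu)=Q_{\alpha/2}(\zeta^+)+Q_{\alpha/2}(\zeta^-).
\]
In particular, $\mathcal E$ is a nonnegative quadratic form, and hence convex. The same substitution gives
\[
\sum_j[\psi(0)-\psi(t_j)]\,\nu_j=\sum_\pm\int\varphi_\pm\,\dd\zeta^\pm,\qquad
\varphi_\pm(u)=\frac{\psi(0)-\psi(e^u)}{\sigma(e^u)}\,e^{\pm\alpha u/2}.
\]
Since $\sigma(1)=1$, the functions $\varphi_\pm$ and their first two derivatives are bounded by $Ce^{-\eta|u|/2}$. So $\|\varphi_\pm\|_{3/2}\le C$, and Eq.~(\ref{Qalpha}) yields
\begin{equation}\label{coercive}
\Bigl|\sum_j[\psi(0)-\psi(t_j)]\,\nu_j\Bigr|^2\le C\,\mathcal E(\nu).
\end{equation}

{\bf Coupling the two barriers.} In the orthant $\{z\le b\}\subset\R^m$, consider the normally reflected diffusion
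\[
\dd z=-\Sigma^{-1}z\,\dd t+\sqrt2\,\dd B-\dd\ell .
\]
Here $B$ is a standard Brownian motion, and $\ell_j$ is continuous, nondecreasing, and increases only when $z_j=b_j$. Such an equation has a unique strong solution in a convex domain \cite{Tanaka}. The Gaussian law with covariance $\Sigma$, conditioned on the orthant, is invariant, and we start the process from this law. Differentiating the Gaussian integral that defines $\mu$ gives $\E z=-\Sigma\mu(b)$. Taking expectations in the equation then gives $\E\ell(t)=t\,\mu(b)$.

Construct $z',\ell'$ for the barrier $b'$ with the same $B$, and let $\Delta=z-z'$. The noise cancels in $\Delta$. When $\ell_j$ increases, $\Delta_j\ge b_j-b_j'$. When $\ell_j'$ increases, $\Delta_j\le b_j-b_j'$. Therefore
\[
\frac12\,\dd\sum_jw_j\Delta_j^2\le-\mathcal E(\Sigma^{-1}\Delta)\,\dd t+\sum_jw_j(b_j'-b_j)\,(\dd\ell_j-\dd\ell_j').
\]
With $\nu=\mu(b)-\mu(b')$, we have $\E[\Sigma^{-1}\Delta]=-\nu$ at all times, so $\E\,\mathcal E(\Sigma^{-1}\Delta)\ge\mathcal E(\nu)$ by convexity. Integrate over $[0,t]$, take expectations, divide by $t$, and let $t\to\infty$. The result is
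\[
\mathcal E(\nu)\le\sum_jw_j\,(b_j'-b_j)\,\nu_j .
\]
Together with Eq.~(\ref{coercive}), this is Eq.~(\ref{comparison}). \qed

\begin{thebibliography}{99}
\bibitem{DongAtick} D. W. Dong and J. J. Atick, Network {\bf 6}, 345 (1995).
\bibitem{Dan} Y. Dan, J. J. Atick, and R. C. Reid, J. Neurosci. {\bf 16}, 3351 (1996).
\bibitem{David} S. V. David, W. E. Vinje, and J. L. Gallant, J. Neurosci. {\bf 24}, 6991 (2004).
\bibitem{Lesica} N. A. Lesica {\it et al.}, Neuron {\bf 55}, 479 (2007).
\bibitem{Sharpee} T. O. Sharpee {\it et al.}, Nature {\bf 439}, 936 (2006).
\bibitem{Chichilnisky} E. J. Chichilnisky, Network {\bf 12}, 199 (2001).
\bibitem{US} E. Urdapilleta and I. Samengo, {\it Effects of spike-triggered negative feedback on receptive-field properties}, arXiv:1503.02901 (2015).
\bibitem{Aguera} B. Ag\"uera y Arcas and A. L. Fairhall, Neural Comput. {\bf 15}, 1789 (2003).
\bibitem{Borst} A. Borst, V. L. Flanagin, and H. Sompolinsky, Proc. Natl. Acad. Sci. USA {\bf 102}, 6172 (2005).
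\bibitem{Gaudry} K. S. Gaudry and P. Reinagel, J. Neurophysiol. {\bf 98}, 1287 (2007).
\bibitem{Famulare} M. Famulare and A. L. Fairhall, arXiv:1111.0097 (2011).
\bibitem{Lundstrom} B. N. Lundstrom, M. H. Higgs, W. J. Spain, and A. L. Fairhall, Nat. Neurosci. {\bf 11}, 1335 (2008).
\bibitem{Pozzorini} C. Pozzorini, R. Naud, S. Mensi, and W. Gerstner, Nat. Neurosci. {\bf 16}, 942 (2013).
\bibitem{Brunel} N. Brunel, F. S. Chance, N. Fourcaud, and L. F. Abbott, Phys. Rev. Lett. {\bf 86}, 2186 (2001).
\bibitem{Fourcaud} N. Fourcaud and N. Brunel, Neural Comput. {\bf 14}, 2057 (2002).
\bibitem{Richard} A. Richard, P. Orio, and E. Tanr\'e, arXiv:1702.03762 (2017).
\bibitem{Molchan} G. M. Molchan, Commun. Math. Phys. {\bf 205}, 97 (1999).
\bibitem{AGP} F. Aurzada, N. Guillotin-Plantard, and F. P\`ene, {\it Persistence probabilities for stationary increment processes}, arXiv:1606.00236 (2016).
\bibitem{Delorme} M. Delorme and K. J. Wiese, Phys. Rev. Lett. {\bf 115}, 210601 (2015).
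\bibitem{Monch} C. M\"onch, {\it Local structure at the maximum and sharp persistence asymptotics of rough fractional Brownian motion}, arXiv:2607.21374 (2026).
\bibitem{Sharp} {\it Sharp persistence asymptotics for fractional Brownian motion}, arXiv:2612.33510 (2026).
\bibitem{Adler} R. J. Adler and J. E. Taylor, {\it Random Fields and Geometry} (Springer, New York, 2007), Chaps. 1 and 2.
\bibitem{KimPollard} J. Kim and D. Pollard, Ann. Statist. {\bf 18}, 191 (1990).
\bibitem{FunakiSpohn} T. Funaki and H. Spohn, Commun. Math. Phys. {\bf 185}, 1 (1997).
\bibitem{CombesThomas} J. M. Combes and L. Thomas, Commun. Math. Phys. {\bf 34}, 251 (1973).
\bibitem{Helffer} B. Helffer and J. Sj\"ostrand, J. Stat. Phys. {\bf 74}, 349 (1994).
\bibitem{Tanaka} H. Tanaka, Hiroshima Math. J. {\bf 9}, 163 (1979).
\end{thebibliography}

\end{document}
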